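# Nested Codes from Curves Can Reach the Shannon Limits with a Smaller Inner Rate than Nested Polar Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested polar codes over a group of order $q$ reach the Shannon limit with an inner code of rate $\log q-H(P)$, where $P$ is the optimal input or reconstruction distribution. Suppose that the optimizer is unique and that $P$ is not supported on a coset of a proper subgroup. It is shown that nested group codes reaching the limit need at least the fraction $\min\{1,2\eta\}$ of this inner rate, where $\eta$ is the least fraction of divergence from $P$ that the channel or test channel preserves. The factor is best possible for every $\eta>0$: on certain erasure problems, codes from algebraic curves approach it as the alphabet grows.

## I. Introduction

Polar codes attain the symmetric capacity of binary-input channels [1] and the symmetric rate-distortion function of sources with binary reconstruction [2]. Honda and Yamamoto [3] removed the restriction to uniform distributions. Sahebi and Pradhan [4] did so over any Abelian group of order $q$, by nesting two polar codes and using one word from each shift of the inner code in the outer code. If $P$ is the optimal input or reconstruction distribution, their inner code has rate
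$$\Delta(P)=\log q-H(P).$$
Random nested linear codes use the same inner rate [5], [6].

The inner rate measures how far the codebook is from being a group code. It appears as a penalty in schemes that decode a sum of codewords [5], [6], because the sum is only known to lie in the outer code. Related converses restrict the scheme further: they treat codes without nesting [7], a fixed random ensemble [8], or linear encoders [9]. In this paper, we ask how much of $\Delta(P)$ an arbitrary nested group code can save while still reaching the Shannon limit.

Let $\eta_-$ be the least fraction of divergence from $P$ that the channel or test channel preserves. For an erasure channel, this is the probability that a symbol is received. Assume that the optimizer is unique and that $P$ is not supported on a coset of a proper subgroup. We prove that the inner rate is at least $\min\{1,2\eta_-\}\Delta(P)$, and that no larger function of $\eta_-$ can replace this factor.

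Thus, over elementary Abelian groups, the inner rate of [4] cannot be improved when $\eta_-\ge 1/2$. For every positive value below $1/2$, there are sources and channels for which it can. There are also sources that use every reconstruction letter and need only an arbitrarily small fraction of $\Delta(P)$. Our examples have at least 81 letters, and we do not decide whether a saving is possible over the binary alphabet.

The lower bound starts from two known ideas: good codes have almost independent outputs [10], and contraction coefficients permit a comparison with erasure channels [11], [12]. The new step is Lemma III.4, an entropic counterpart of dimension bounds for products of linear codes [13]. The construction uses the fact that algebraic geometry codes have small componentwise squares, as in fast multiplication [14] and secret sharing [15]. The idea of choosing the divisor class by counting comes from [16], [17].

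## II. Preliminaries

*1) Source and Channel Models:* Let $\mathbf G$ be a fixed Abelian group of order $q\ge2$, and let $\mathcal Y$ be finite. A memoryless channel has input alphabet $\mathbf G$ and output alphabet $\mathcal Y$. A memoryless source has a law $p_Y$ on $\mathcal Y$, a distortion function $d:\mathcal Y\times\mathbf G\to[0,\infty)$ and a feasible distortion level $D$. In both problems, $U$ denotes the letter in $\mathbf G$.

The *Shannon limit* $I^*$ is the capacity or the rate-distortion function $R(D)$. We write an optimizing joint law as $P(u)W(y|u)$, the support of $P$ as $\Omega$, and the law of $Y$ as $PW$. The problem is *regular* if the optimizing joint law is unique and $\Omega-\Omega$ generates $\mathbf G$.

*2) Nested Group Codes:* A nested group code consists of subgroups $\mathbb C_i\le\mathbb C_o\le\mathbf G^n$, a shift $z\in\mathbf G^n$, and a codebook $\mathcal B$ containing exactly one word from each coset of $\mathbb C_i$ in $z+\mathbb C_o$. Its rate is $\frac1n\log|\mathcal B|$ and its *inner rate* is $\frac1n\log|\mathbb C_i|$. In channel coding, a uniform word of $\mathcal B$ is sent and the decoder is arbitrary. In source coding, an arbitrary encoder selects a reconstruction in $\mathcal B$. Dithers and other randomness can be fixed by averaging.

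*3) Achievability and the Least Inner Rate:* A sequence of codes with $n\to\infty$ *reaches the Shannon limit* if its rate tends to $I^*$ and its error probability tends to zero, or its expected distortion per letter is at most $D+o(1)$. Let $R_i^*$ be the infimum of the lower limits of the inner rates of such sequences.

When $\mathbf G=\mathbb Z_p^m$ with $p$ prime, the transversals in [4] can be chosen to be subgroups, so those codes are nested group codes. The $o(n)$ symbols sent separately in their channel code can be appended as free coordinates of both $\mathbb C_i$ and $\mathbb C_o$. For these groups, [4] therefore gives $R_i^*\le\Delta(P)$.

*4) Channel Parameters:* With $\nu\neq P$ ranging over the distributions on $\Omega$, define
$$\eta_-=\inf_\nu\frac{D(\nu W\|PW)}{D(\nu\|P)},\qquad \eta_+=\sup_\nu\frac{D(\nu W\|PW)}{D(\nu\|P)}.$$
Both lie in $[0,1]$. If the rows $W(\cdot|u)$, $u\in\Omega$, are linearly independent, then $\eta_->0$. This follows from Pinsker's inequality and $D(\nu\|P)\le\chi^2(\nu\|P)$.

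*5) Erasure Problems:* Fix $0<\epsilon\le1$. The *erasure source* with law $P$ emits a sample of $P$ with probability $\epsilon$ and the symbol $*$ otherwise. Its distortion is $d(y,u)=\mathbb 1\{y\notin\{u,*\}\}$, and $D=0$. At zero distortion,
$$I(U;Y)=I(U;\mathbb 1\{Y=*\})+\epsilon H(P).$$
Hence the optimizer is unique: $U$ has law $P$ and $W$ is an erasure channel.

The *erasure channel on $\Omega$*, where $|\Omega|\ge2$, first replaces any input outside $\Omega$ by a uniform element of $\Omega$. It then erases the symbol with probability $1-\epsilon$. Its unique capacity-achieving input is uniform on $\Omega$.

In both problems, $I^*=\epsilon H(P)$ and $\eta_-=\eta_+=\epsilon$.

*6) Notation:* Logarithms are natural. The restriction of a vector or a law to a set $J$ of coordinates is denoted by a subscript $J$. We write $J\sim s$ if $J$ contains each coordinate independently with probability $s$.

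## III. The Lower Bound on the Inner Rate

The goal of this section is the following theorem.

**Theorem III.1.** *For every regular source or channel coding problem over a finite Abelian group,*
$$R_i^*\ge\min\{1,2\eta_-\}\,\Delta(P).$$

The plan is as follows. In a code that reaches the Shannon limit, a random fraction $\eta_-$ of the coordinates is almost i.i.d. with law $P$. We take two disjoint sets of slightly smaller size and show that the redundancy of the outer code on their union is at most the mutual information between them, up to $o(n)$. Each coordinate of either set then contributes $\Delta(P)$ to $\log|\mathbb C_i|$.

### A. Definitions and Lemmas

Two sequences of random vectors, of equal lengths at most $n$, are *close* if they can be coupled to differ in $o(n)$ coordinates on average. This relation is transitive. A sequence is *nearly i.i.d.* if it is close to i.i.d. vectors with law $P$.

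We use Marton's inequality [18]: if $\nu$ is a product law on $n$ coordinates, then any law $\mu$ can be coupled with $\nu$ so that at most $\sqrt{nD(\mu\|\nu)/2}$ coordinates differ on average.

**Lemma III.1.** *If $X$ and $X'$ are close vectors over a fixed finite Abelian group, then $H(\psi(X))-H(\psi(X'))=o(n)$, uniformly over homomorphisms $\psi$.*

*Proof:* The difference is at most $H(X-X')\le\sum_iH(X_i-X_i')$ in absolute value. This is $o(n)$ by concavity of entropy. ∎

In particular, close vectors over any fixed finite alphabet have the same entropy up to $o(n)$.

**Lemma III.2.** *Let $\mu$ be a law on $\Omega^n$ and let $J\sim s$. If $s\le\eta_-$, then*
$$\mathbb E\,D(\mu_J\|P^J)\le D(\mu W^n\|(PW)^n).$$
*If $s\ge\eta_+$, the reverse inequality holds.*

*Proof:* Send coordinate $i$ through a channel $W_i$, and consider the divergence of the output from $\prod_iPW_i$. Apply the chain rule with output $i$ last. The only term that depends on $W_i$ is $\mathbb E\,D(\nu W_i\|PW_i)$, where $\nu$ is the law of input $i$ given the other outputs. For an erasure channel that reveals its input with probability $s$, this term equals $s\,\mathbb E\,D(\nu\|P)$. Replace $W$ by this erasure channel one coordinate at a time. ∎

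For the rest of this section, $\Omega-\Omega$ generates $\mathbf G$. The next lemma says that a syndrome which reveals almost nothing about individual symbols is almost uniform.

**Lemma III.3.** *For each $\delta>0$ there is a constant $c_\delta$, depending only on $\mathbf G$, $P$ and $\delta$, such that for $X\sim P^m$ and every homomorphism $\psi$ on $\mathbf G^m$,*
$$\log|\operatorname{im}\psi|-H(\psi(X))\le\delta m+c_\delta\sum_{i=1}^mI(X_i;\psi(X)).$$

*Proof:* For a law $\nu$ on $\mathbf G$, strict concavity gives $H(\nu*P)\ge H(\nu)$, with equality only if all translates of $\nu$ by elements of $\Omega$ coincide. In that case $\nu$ is uniform. By compactness, the difference is bounded away from zero on $\{\nu:H(\nu)\le\log q-\delta\}$. Hence, for some $c_\delta$ and all $\nu$,
$$\log q-H(\nu*P)\le\delta+c_\delta\big(H(\nu*P)-H(\nu)\big).\tag{1}$$

Let $N$ be uniform on $\ker\psi$ and independent of $X$. Put $Z=X+N$, and let $Z_{\sim i}$ omit coordinate $i$. Since $H(Z)=H(\psi(X))+\log|\ker\psi|$,
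$$\log|\operatorname{im}\psi|-H(\psi(X))=m\log q-H(Z)\le\sum_i\big(\log q-H(Z_i|Z_{\sim i})\big).$$
The symbol $X_i$ is independent of $(N_i,Z_{\sim i})$. Apply (1) to the law $\nu$ of $N_i$ given $Z_{\sim i}$, and average. The lemma follows from
$$\mathbb E\big[H(\nu*P)-H(\nu)\big]=I(X_i;Z_i|Z_{\sim i})=I(X_i;Z)\overset{(a)}{=}I(X_i;\psi(X)),$$
where $(a)$ holds because, given $X$, the vector $Z$ is uniform on the fiber of $\psi$ over $\psi(X)$. ∎

**Lemma III.4.** *Fix $k$. Let $U^n$ take values in a coset of $\mathbb C\le\mathbf G^n$. Let $S$ and $T$ be disjoint sets of coordinates, each partitioned into $k$ blocks. Suppose that $U^n$ is nearly i.i.d. on every union of $k+1$ of the $2k$ blocks. Then*
$$\log|\mathbb C|-H(U^n)\ge(|S|+|T|)\,\Delta(P)-o(n).$$

*Proof:* Let $\mathbb C'$ be the projection of $\mathbb C$ on $S\cup T$, and let $\Gamma=\mathbf G^{S\cup T}/\mathbb C'$. Write the quotient map as $(x_S,x_T)\mapsto\phi(x_S)+\psi(x_T)$. For some constant $c\in\Gamma$,
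$$\Sigma:=\psi(U_T)=c-\phi(U_S).$$

Let $B$ be a block of $T$. Since $U_{S\cup B}$ is nearly i.i.d., Lemma III.1 gives
$$I(U_B;\psi(U_T))\le I(U_B;U_S)=o(n).$$
The left side is a signed sum of three entropies of homomorphic images of $U_T$. By Lemma III.1 again, it remains $o(n)$ when $U_T$ is replaced by $X\sim P^T$. The coordinates of $X$ are independent, so
$$\sum_{i\in T}I(X_i;\psi(X))\le\sum_{B}I(X_B;\psi(X))=o(n).$$
Apply Lemma III.3 with $\delta$ arbitrarily small, and return to $U_T$ by Lemma III.1. Together with the same argument for $S$, this gives
$$\log|\operatorname{im}\psi|\le H(\Sigma)+o(n),\qquad\log|\operatorname{im}\phi|\le H(\Sigma)+o(n).\tag{2}$$

Since $\Gamma=\operatorname{im}\phi+\operatorname{im}\psi$,
$$\begin{aligned}\log|\Gamma|&=\log|\operatorname{im}\phi|+\log|\operatorname{im}\psi|-\log|\operatorname{im}\phi\cap\operatorname{im}\psi|\\&\overset{(a)}{\le}H(\Sigma)+o(n)\overset{(b)}{\le}I(U_S;U_T)+o(n).\end{aligned}$$
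Here $(a)$ uses (2) and the fact that $\Sigma$ lies in one coset of $\operatorname{im}\phi\cap\operatorname{im}\psi$. Step $(b)$ holds because $\Sigma$ is a function of $U_S$ and also of $U_T$.

Every fiber of the projection $\mathbb C\to\mathbb C'$ has $|\mathbb C|/|\mathbb C'|$ elements. Therefore
$$\begin{aligned}\log|\mathbb C|-H(U^n)&\ge\log|\mathbb C'|-H(U_S,U_T)\\&=(|S|+|T|)\log q-\log|\Gamma|-H(U_S,U_T)\\&\ge(|S|+|T|)\log q-H(U_S)-H(U_T)-o(n).\end{aligned}$$
Both $U_S$ and $U_T$ are nearly i.i.d., which proves the claim. ∎

**Lemma III.5.** *Let $(U^n,Y^n)$ be random, with $U^n$ in a coset of $\mathbb C\le\mathbf G^n$. Suppose that the law of $(U_i,Y_i)$, averaged over $i$, tends to the law $P(u)W(y|u)$ of $(U,Y)$. Suppose also that*
$$H(Y^n)=nH(Y)+o(n),\qquad H(Y^n|U^n)=nH(Y|U)+o(n).\tag{3}$$
*Then $\log|\mathbb C|-H(U^n)\ge n\min\{1,2\eta_-\}\Delta(P)-o(n)$.*

*Proof:* Write the averaged law as $\bar P(u)\bar W(y|u)$. Form $\tilde U^n$ by replacing each letter of $U^n$ outside $\Omega$ with a fixed letter of $\Omega$. Then $\tilde U^n$ is close to $U^n$. Let $\mu$ be its law, and let $\tilde Y^n$ be the output of $W^n$ on input $\tilde U^n$. By (3),
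$$\mathbb E\,D\big(p_{Y^n|U^n}\,\|\,\bar W^n(\cdot|U^n)\big)=n\sum_u\bar P(u)H(\bar W(\cdot|u))-H(Y^n|U^n)=o(n).$$
Marton's inequality, applied given $U^n$, shows that $Y^n$ is close to the output of $\bar W^n$ on input $U^n$. That output is close to $\tilde Y^n$, because $\bar P(\Omega)\to1$ and $\bar W(\cdot|u)\to W(\cdot|u)$ for $u\in\Omega$. Hence $H(\tilde Y^n)=nH(Y)+o(n)$.

The letters of $\tilde Y^n$ lie in the support of $PW$, and their averaged law tends to $PW$. It follows that
$$D(\mu W^n\|(PW)^n)=-H(\tilde Y^n)-\sum_i\mathbb E\log PW(\tilde Y_i)=o(n).\tag{4}$$

Let $s=\min\{\eta_-,1/2\}$ and fix $k$. Assign each coordinate independently to at most one of $2k$ blocks, choosing each block with probability $s/(k+1)$. Every union $J$ of $k+1$ blocks satisfies $J\sim s$. By (4) and Lemma III.2, the sum of $D(\mu_J\|P^J)$ over these unions has expectation $o(n)$.

We can therefore fix an assignment for which this sum is $o(n)$ and every block has size $sn/(k+1)+o(n)$. By Marton's inequality, each $\tilde U_J$ is nearly i.i.d., and hence so is each $U_J$. Lemma III.4 gives
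$$\liminf\frac1n\big(\log|\mathbb C|-H(U^n)\big)\ge\frac{2ks}{k+1}\Delta(P).$$
Now let $k\to\infty$. ∎

### B. Source Coding: Proof of Theorem III.1

Consider codes that reach the Shannon limit. Let $Y^n$ be the source sequence and $U^n$ its reconstruction, and let $\bar I_n$ be the mutual information of their averaged joint law. Independence of the source letters and convexity give
$$nI^*+o(n)=\log|\mathcal B|\ge H(U^n)\ge I(U^n;Y^n)\ge n\bar I_n.\tag{5}$$
Every limit point of the averaged law has distortion at most $D$ and mutual information at most $I^*$, so it is the unique optimizer. All terms of (5) therefore equal $nI^*+o(n)$, and (3) holds. Moreover,
$$\log|\mathbb C_i|=\log|\mathbb C_o|-\log|\mathcal B|=\log|\mathbb C_o|-H(U^n)+o(n).$$
Lemma III.5 with $\mathbb C=\mathbb C_o$ gives the bound. ∎

### C. Channel Coding: Proof of Theorem III.1

Let $U^n$ be uniform on $\mathcal B$, and let $Y^n$ be the channel output. Fano's inequality and concavity give
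$$nI^*-o(n)\le I(U^n;Y^n)\le n\bar I_n\le nI^*.$$
The averaged input law thus tends to $P$. The second equality in (3) holds because the channel is memoryless, and the first then follows from $I(U^n;Y^n)=nI^*+o(n)$. Since $\log|\mathbb C_i|=\log|\mathbb C_o|-H(U^n)$, Lemma III.5 gives the bound. ∎

## IV. Codes from Curves Approach the Lower Bound

Let $A(Q)$ be Ihara's constant, the upper limit of the ratio of the number of rational points to the genus, over curves on $\mathbb F_Q$ of growing genus. Curves are smooth, projective and geometrically irreducible. It is known that $0<A(Q)\le\sqrt Q-1$, by results of Serre and of Drinfeld and Vlăduţ. Equality holds on the right when $Q$ is a square, by results of Ihara and of Tsfasman, Vlăduţ and Zink. See [19, Ch. 7].

**Theorem IV.1.** *Let $\mathbf G=\mathbb F_Q^a\times\mathbb F_Q^b$ with $a,b\ge1$, and let $F:\mathbb F_Q^a\to\mathbb F_Q^b$ have quadratic forms as its components. Consider a source or channel coding problem with an optimizer whose $P$ is uniform on $\{(x,F(x)):x\in\mathbb F_Q^a\}$. Then*
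$$R_i^*\le\min\Big\{1,\;2\eta_++\frac1{A(Q)}\Big\}\Delta(P).$$

Here $\Delta(P)=b\log Q$. The codewords will have the form $(x,F(x))$, with $x$ in an algebraic geometry code. The inner code only has to contain the words $(0,F(x))$, and these span a small space.

### A. Definitions and Lemmas

For a divisor $E$ on a curve of genus $g$, let $\mathcal L(E)$ be its Riemann–Roch space and $\ell(E)$ the dimension of that space. We use the following facts from [19, Chs. 1 and 5].

- For a canonical divisor $K$, which has degree $2g-2$, we have $\ell(E)=\deg E+1-g+\ell(K-E)$.
- There is the same finite number $h$ of divisor classes in every degree. Each class has a representative whose support avoids any given finite set of points.
- If $N_m$ is the number of effective divisors of degree $m$, then $\sum_mN_mt^m=L(t)/((1-t)(1-Qt))$. Here $L$ is an integer polynomial with $L(0)=1$, all of whose zeros have modulus $Q^{-1/2}$.

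The next estimate is a standard one in the style of [20]. We include its proof.

**Lemma IV.1.** *For an integer $j\ge0$, a uniformly random class of degree $g-1-j$ has $\ell>0$ with probability at most $6Q^{-j/2}$.*

*Proof:* The class of $E$ contains $(Q^{\ell(E)}-1)/(Q-1)$ effective divisors. In degree $m$, we have $\ell(E)\ge\max\{0,m+1-g\}$, with equality for $m\ge2g-1$. Hence
$$\sum_mN_mt^m-h\sum_{m\ge g}\frac{Q^{m+1-g}-1}{Q-1}t^m=\frac{ht^g-L(t)}{(1-t)(Qt-1)}$$
is a polynomial with nonnegative coefficients. Its coefficient in degree $m<g$ is $N_m$.

Since $L$ has no zero in $[0,Q^{-1/2})$, we have $L(Q^{-1/2})\ge0$. Evaluating the polynomial at $t=Q^{-1/2}$ gives
$$N_{g-1-j}\le\frac{hQ^{-j/2}}{(\sqrt Q-1)^2}\le6hQ^{-j/2}.$$
A class with $\ell>0$ contains an effective divisor, so the lemma follows. ∎

**Lemma IV.2.** *Let $0<s\le1$. Along a sequence of lengths $n\to\infty$, there are linear codes $V_1,V_2\le\mathbb F_Q^n$ with the following properties.*

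1. *The componentwise product of any two words of $V_1$ lies in $V_2$.*
2. *$\dim V_1\le sn+o(n)$ and $\dim V_2\le(2s+1/A(Q))n+o(n)$.*
3. *For $J\sim s$, the projection $V_1\to\mathbb F_Q^J$ is onto with probability $1-o(1/n)$.*

*Proof:* Take curves with $n$ rational points and $g/n\to1/A(Q)$. Index the coordinates by these points, and identify a set $J$ with the sum of its points. Put $k=\lceil sn+2n^{2/3}\rceil$, and choose a uniformly random class $E$ of degree $g-1+k$.

For each $J$, the class $K-E+J$ is uniform in degree $g-1-(k-|J|)$. By Hoeffding's inequality and Lemma IV.1,
$$\Pr\{\ell(K-E+J)>0\}\le e^{-2n^{1/3}}+6Q^{-n^{2/3}/2}=o(1/n).$$
Fix a class for which this bound holds over the choice of $J$ alone, and choose a representative $E$ avoiding the rational points. Let $V_1$ and $V_2$ be the evaluations of $\mathcal L(E)$ and $\mathcal L(2E)$ at those points. Property 1 is immediate, and
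$$\dim V_2\le\ell(2E)=2k+g-1.$$

If $\ell(K-E+J)=0$, then also $\ell(K-E)=0$. Hence $\ell(E)=k$ and $\ell(E-J)=k-|J|$. The first equality bounds $\dim V_1$. The kernel of evaluation on $J$ is $\mathcal L(E-J)$, so this evaluation has rank $|J|$. ∎

### B. The Nested Code

We now prove Theorem IV.1. If $I^*=0$, a single codeword suffices, so assume that $I^*>0$. Then $\eta_+>0$, and we apply Lemma IV.2 with $s=\eta_+$.

Regard $x\in V_1^a$ as a word of length $n$ over $\mathbb F_Q^a$, and apply $F$ letter by letter. Then $F(x)\in V_2^b$. Let $\mu$ be the law of $U^n=(x,F(x))$ for uniform $x\in V_1^a$, and let $Y^n$ be the output of $W^n$ on input $U^n$.

With probability $1-o(1/n)$ over $J$, we have $\mu_J=P^J$. In all cases, $D(\mu_J\|P^J)\le na\log Q$. Lemma III.2 and Pinsker's inequality give
$$\|\mu W^n-(PW)^n\|_1\to0.\tag{6}$$

The type of $U_J$ tends to $P$ in probability. Since $J$ is an independent random sample of the coordinates, so does the type of $U^n$. The joint type of $(U^n,Y^n)$ therefore tends to $P(u)W(y|u)$ in probability. In particular, with
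$$\imath(u,y)=\log\frac{W^n(y|u)}{(PW)^n(y)},$$
we have $\imath(U^n,Y^n)/n\to I^*$ in probability.

Choose independently a uniform $x_0\in V_1^a$ and a uniform linear map $\Lambda:\mathbb F_Q^r\to V_1^a$, with $r$ specified below. For $m\in\mathbb F_Q^r$, put
$$u_m=\big(x_0+\Lambda m,\;F(x_0+\Lambda m)\big).$$
These words are pairwise independent with law $\mu$. They form the codebook of the nested group code
$$\mathbb C_i=\{0\}\times V_2^b,\qquad\mathbb C_o=\operatorname{im}\Lambda\times V_2^b,\qquad z=(x_0,0).$$
Its inner rate is $\Delta(P)\dim V_2/n$, which satisfies the bound of the theorem up to $o(1)$.

### C. Error Analysis

Fix a small $\delta>0$.

*1) Channel Coding:* Choose $r$ with $r\log Q=n(I^*-2\delta)+O(1)$. The decoder looks for the unique $m$ with $\imath(u_m,y)>n(I^*-\delta)$. The transmitted word passes this test with probability tending to one. By pairwise independence, some other word passes with probability at most
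$$\mathbb E_{y\sim\mu W^n}\min\Big\{1,\;Q^r\mu\{u:\imath(u,y)>n(I^*-\delta)\}\Big\}.$$
By (6), replacing $\mu W^n$ with $(PW)^n$ changes this by $o(1)$. Under $(PW)^n$, any fixed word passes with probability at most $e^{-n(I^*-\delta)}$. The average error probability thus tends to zero.

Fix a realization whose error probability tends to zero. Its map $\Lambda$ is injective for large $n$, since otherwise the error probability is at least $1/2$. The rate therefore tends to $I^*-2\delta$.

*2) Source Coding:* Choose $r$ with $r\log Q=n(I^*+2\delta)+O(1)$. Let $\mathcal T$ be the set of pairs $(u,y)$ with $\imath(u,y)\le n(I^*+\delta)$ and distortion at most $D+\delta$. For a source sequence $y$ of positive probability, define
$$Z_y=Q^{-r}\sum_me^{\imath(u_m,y)}\mathbb 1\{(u_m,y)\in\mathcal T\},\qquad\zeta_y=\mathbb EZ_y.$$
Since $PW=p_Y$,
$$\sum_yp_Y^n(y)|\zeta_y-1|\le\|\mu W^n-p_Y^n\|_1+\Pr\{(U^n,Y^n)\notin\mathcal T\}\to0.$$
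Thus $\zeta_y\ge1/2$ with source probability tending to one. Pairwise independence gives $\operatorname{Var}Z_y\le Q^{-r}e^{n(I^*+\delta)}\zeta_y$. For these $y$, Chebyshev's inequality gives $\Pr\{Z_y=0\}=O(e^{-n\delta})$.

If $Z_y>0$, some codeword has distortion at most $D+\delta$. As $d$ is bounded, some realization has expected distortion at most $D+\delta+o(1)$ and rate at most $I^*+2\delta+o(1)$.

In both problems, letting $\delta\to0$ slowly completes the proof of Theorem IV.1. ∎

For the erasure source, no random subcode is needed. One can use all of $V_1^a$, and the encoder finds $x$ by solving a linear system on the unerased positions.

### D. Sharpness of the Lower Bound

**Theorem IV.2.** *Let $Q$ be an odd square prime power, let $\mathbf G=\mathbb F_Q^2$, and let $P$ be uniform on the parabola $\Omega=\{(x,x^2):x\in\mathbb F_Q\}$. The erasure source with law $P$ and the erasure channel on $\Omega$ are regular, and both satisfy*
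$$\min\{1,2\epsilon\}\le\frac{R_i^*}{\Delta(P)}\le\min\Big\{1,\;2\epsilon+\frac1{\sqrt Q-1}\Big\}.$$
*Consequently, for every $\eta\in(0,1]$, the infimum of $R_i^*/\Delta(P)$ over all groups and all regular problems with $\eta_-=\eta$ and nonuniform $P$ equals $\min\{1,2\eta\}$. This holds for sources and channels separately.*

*Proof:* The set $\Omega$ contains zero, and
$$(x+y,(x+y)^2)-(x,x^2)-(y,y^2)=(0,2xy).$$
Since $Q$ is odd, $\Omega-\Omega$ generates $\mathbf G$. Uniqueness of the optimizer and $\eta_\pm=\epsilon$ were noted in Section II. Apply Theorems III.1 and IV.1, and let $Q\to\infty$ for the last statement. ∎

For $Q=9$, the alphabet has 81 letters, and the inner rate of nested polar codes is strictly improved whenever $\epsilon<1/4$.

## V. Sources That Use Every Letter

The parabola occupies a small part of its alphabet. We show next that the saving does not depend on unused letters.

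**Theorem V.1.** *Let $Q$ be an odd prime power and $M$ a proper additive subgroup of $\mathbb F_Q$. Let $P$ be the law of $x^2+M$ in $\mathbf G=\mathbb F_Q/M$, for uniform $x\in\mathbb F_Q$. The erasure source with law $P$ satisfies*
$$R_i^*\le\Big(2\epsilon+\frac1{A(Q)}\Big)\log Q.\tag{7}$$
*When $Q$ is a large power of $9$ and $\epsilon=Q^{-1/2}$, the subgroup $M$ can be chosen so that $P$ has full support and*
$$R_i^*/\Delta(P)=O\big(Q^{-1/2}\log^3Q\big).$$

*Proof:* Apply Lemma IV.2 with $s=\epsilon$, and let $\mathbb C_o$ be the image of $V_2$ in $\mathbf G^n$. Draw $N=\lceil e^{n(I^*+\delta)}\rceil$ independent words of $\mathbb C_o$, each by squaring a uniform word of $V_1$ and reducing modulo $M$.

Let $J$ be the set of unerased positions of the source sequence $y$. With probability tending to one, $V_1$ projects onto $\mathbb F_Q^J$ and $\prod_{i\in J}P(y_i)\ge e^{-n(I^*+\delta/2)}$. In that case, this product is the probability that a drawn word agrees with $y$ on $J$. Some drawn word therefore has zero distortion with probability tending to one.

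Let $p$ be the characteristic, and let $r$ be the least integer with $p^r\ge Ne^{n\delta}$. Take $\mathbb C_i$ to be the kernel of a uniformly random $\mathbb F_p$-linear map $\mathbb C_o\to\mathbb F_p^r$. From each coset, select a drawn word if there is one, and any word otherwise. The first word of zero distortion shares its coset with a different drawn word with probability at most $e^{-n\delta}$. Otherwise it is selected.

Some realization thus has vanishing distortion and rate at most $I^*+2\delta+o(1)$. Since $|\mathbb C_i|\le|V_2|$, letting $\delta\to0$ proves (7).

For the second statement, let $\mathcal N_M$ be the union of the cosets of $M$ that contain no square, and let $\theta(M)=|\mathcal N_M|/Q$. Then $\theta(\{0\})<1/2$, and
$$\mathcal N_{M+\langle v\rangle}\subseteq\mathcal N_M\cap(\mathcal N_M-v).$$
Averaging over $v$ gives a choice with $\theta(M+\langle v\rangle)\le\theta(M)^2$. Each such step multiplies $|M|$ by at most 3. After $\lceil\log_2\log_2Q\rceil$ steps, $\theta(M)<1/Q$. Then $P$ has full support and $|M|=O(\log^2Q)$.

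By the formula for quadratic Gauss sums, every nontrivial Fourier coefficient of $P$ has modulus $Q^{-1/2}$. Also $qP(u)\le2$ for all $u$, and $t\log t\ge t-1+(t-1)^2/4$ on $[0,2]$. Parseval's identity gives
$$\Delta(P)\ge\frac1{4q}\sum_u\big(qP(u)-1\big)^2=\frac{q-1}{4Q}\ge\frac1{8|M|}.$$
Combine this with (7) and $A(Q)=\sqrt Q-1$. ∎

The bound (7) also shows what a complete answer over prime fields would involve. For an odd prime $p$ and $M=\{0\}$, we have $\Delta(P)=(1-1/p)\log2$. If nested polar codes had the least inner rate for every regular source over $\mathbb Z_p$, letting $\epsilon\to0$ would give
$$A(p)\le\frac p{p-1}\log_2p.$$
For large $p$, this would be far stronger than the Drinfeld–Vlăduţ bound $\sqrt p-1$.
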